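# Score Recovery Guarantee for Consistency Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistency model (CM) maps any noise level directly to the data and does not output a score. Lyu, Chen and Feng (2023) noticed that the score at the lowest noise level can still be read from it. We ask whether a CM also determines the scores at the other levels, and we show that it does so with no loss of accuracy. Suppose the consistency error is $\varepsilon$, and repeat one multistep sampling step at level $t$ a geometric number of times, with a sufficiently large mean. The resulting distribution has root mean square score error at most $\varepsilon$ over the levels in $[t/2,t]$. This bound (1) holds for every data distribution with a finite second moment; (2) needs no Lipschitz, invertibility or mixing condition; (3) does not depend on the dimension or the initialization; and (4) has the optimal constant. The average over levels is necessary: under the Wasserstein condition that our proof uses, recovery at one prescribed level loses a factor $\tilde\Theta(d^{1/4})$. We also show that computing a single score value can take $\tilde\Omega(\sqrt d)$ evaluations of an exact CM.

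## 1 Introduction

Diffusion models (Song et al., 2021) learn the score $\nabla\log p_t$ of the noised data at every noise level $t$, and generate samples by integrating a differential equation driven by it. The score has other uses as well. It gives the Bayes denoiser, drives Langevin correctors, and is the input to likelihood evaluation and guidance.

Consistency models (Song et al., 2023) replace the integration by one network $f(x,t)$, which sends a point at level $t$ to the end of its trajectory. Sampling becomes fast, but the score is no longer an output. Lyu et al. (2023) met this problem when they needed a score for a Langevin corrector. Their Remark 2 and Lemma 14 solve it at the lowest noise level. There the trajectory has a single step, and a difference quotient of $f$ returns the score up to the training errors.

This suggests a question: *does a CM determine the score at the other noise levels, and how accurately?*

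The difference quotient does not extend. At a higher level, consistency says that $\partial_t f+(\nabla f)\dot x_t$ is small, and solving for the velocity $\dot x_t$ requires the inverse of $\nabla f$. The consistency loss does not control this inverse. For finitely supported data, even the exact consistency function takes only finitely many values.

### 1.1 Our contributions

We answer the question under two assumptions.

**A1** The data distribution has a finite second moment.

**A2** Along probability flow trajectories, the output of the CM changes at rate at most $\varepsilon>0$ in $L^2$.

**Theorem 1 (informal).** *Under A1 and A2, for every time $t$ of the training grid, the map $f(\cdot,t)$ alone determines a score estimate whose root mean square error over the levels in $[t/2,t]$ is at most $\varepsilon$. The constant one cannot be lowered.*

The construction uses a second object from Lyu et al. (2023): the multistep sampler that repeats one noise level. They analyze it at levels high enough for the step to contract. We show that, whether or not it contracts, the chain stopped at a geometric time has an accurate score. Denoising score matching on its outputs therefore recovers the score at the population level. A variant gives one distribution that serves many windows of levels together.

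**The exact minimax risk.** Suppose a map sends $p_t$ to within $W_2$ distance $w$ of the data. The best dimension-free bound on the squared score error, integrated over $[t/2,t]$, is exactly $w^2/(2(e^t-1))$. Our construction approaches this value for every $t$ and $w$.

**Recovery at a prescribed level.** Filtering the recovered scores in time gives error $\tilde O(d^{1/4}\varepsilon)$ at any given level in the window. The exponent $1/4$ is optimal under the Wasserstein consequence of A2 that we use. Under A2 itself, we prove that the loss is at least of order $(\log d)^{1/4}$.

**The cost of one score value.** No analogue of the one-evaluation formula of Lyu et al. holds at general levels. Even with an exact CM, one score value can require $\tilde\Omega(\sqrt d)$ evaluations.

### 1.2 Prior works

**Convergence of CMs.** Lyu et al. (2023) and Spagnoletti et al. (2026) bound the $W_2$ error of repeated steps using stability of the learned or the exact map. Chen et al. (2025) avoid stability assumptions through a recursion in Kullback–Leibler (KL) divergence. Jain et al. (2025) give KL bounds for two-time maps. Our Lemma 10 is a form of the recursion of Chen et al., and an instance of the shifted composition rule of Altschuler and Chewi (2023).

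These works measure the accuracy of samples. A KL bound of order $\varepsilon^2$ at level $t/2$ gives, through the de Bruijn identity, a score error of order $\varepsilon/\sqrt t$. We remove the factor $t^{-1/2}$, although the KL error itself cannot be made smaller than order $\varepsilon^2$ (Remark 3).

**Scores from generators.** Two-time maps contain the score by design (Kim et al., 2024). Spagnoletti et al. (2026) associate a score with a CM that is a diffeomorphism, and assume that this score is accurate. Distribution matching distillation fits a score to one-step samples (Yin et al., 2024). Proposition 5 shows that this score can be worse than ours by a factor $1/t$. Bengio et al. (2013) identify the data distribution as the stationary law of a chain that alternates noising with posterior sampling. We know of no earlier bound on the score error, uniform over noise levels, in terms of the consistency error of a one-time map.

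**Fisher information bounds.** Balasubramanian et al. (2022) turn entropy dissipation into a Fisher information bound for averaged Langevin Monte Carlo, without mixing. We borrow this idea. Their bound is taken under the law of the algorithm and depends on smoothness, dimension and the initial divergence. Score accuracy has to be measured under the data law. In that direction the usual convexity argument for averaging is unavailable, and geometric stopping replaces it.

**Resolution in the noise level.** Xun and Price (2026) use random codebooks, whose transitions have relative width about $d^{-1/2}$, to show that sampling needs $\tilde\Omega(\sqrt d)$ score queries. The same width underlies Theorem 7. Gatmiry et al. (2026) use polynomial approximation in time for sampling, and we use it in Theorem 6.

## 2 Preliminary

### 2.1 Diffusion Models

We use the Ornstein–Uhlenbeck process $\mathrm dx=-x\,\mathrm dt+\sqrt2\,\mathrm dw$. For a law $\mu$ on $\mathbb R^d$, let $\mu_t$ be the law of
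$$e^{-t}(Y+\sigma_tZ),\qquad \sigma_t^2=e^{2t}-1,$$
where $Y\sim\mu$ and $Z\sim\mathcal N(0,I_d)$ are independent. The data distribution is $p$. Denoising score matching on samples from a law $q$ has population minimizer $\nabla\log q_t$ (Vincent, 2011). Its squared error as a score for the data is
$$\mathrm{FI}(p_t\|q_t)=\|\nabla\log q_t-\nabla\log p_t\|^2_{L^2(p_t)}.$$

The probability flow ODE is
$$\dot x_t=-x_t-\nabla\log p_t(x_t),\qquad x_t\sim p_t .\tag{1}$$
We have $\|\nabla\log p_t\|^2_{L^2(p_t)}\le d/(1-e^{-2t})$. So if $p$ has a finite second moment, almost every trajectory has finite length near $t=0$, and its limit $x_0$ has law $p$. The exact consistency function is $f^{\rm ex}(x_t,t)=x_0$. On the exceptional null set we give it any value in the support of $p$.

### 2.2 Consistency Models

A CM is a family of measurable maps $f_t=f(\cdot,t)$ on a grid $0=t_0<\dots<t_N=T$, with $f_0=\mathrm{id}$. Early stopping at time $\delta$ is covered by taking $p_\delta$ as the data distribution and shifting time.

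One multistep sampling step at level $t$ is
$$z\longmapsto f_t\big(e^{-t}(z+\sigma_t\xi)\big),\qquad\xi\sim\mathcal N(0,I_d).$$
We write $K_t$ for its Markov kernel, so that $qK_t=f_t\sharp q_t$. Its error when started from the data is
$$w_t=W_2(f_t\sharp p_t,\,p).$$

## 3 Main Results

Notation is collected in Appendix A.

### 3.1 Assumptions

**Assumption 1.** $\mathbb E_{Y\sim p}\|Y\|^2<\infty$.

**Assumption 2.** Along (1), for every $n$,
$$\|f(x_{t_{n+1}},t_{n+1})-f(x_{t_n},t_n)\|_{L^2}\le\varepsilon\,(t_{n+1}-t_n).$$

Telescoping gives $\|f_t-f^{\rm ex}_t\|_{L^2(p_t)}\le\varepsilon t$ on the grid. Hence Assumption 2 implies the following condition, which is all that our upper bounds need.

**Assumption 3.** $w_t\le\varepsilon t$ for every grid time $t$.

**Remark 1.** Lyu et al. (2023) measure the consistency error $\varepsilon_{\rm cm}$ along a teacher step $\hat x_{t_n}$ and assume that $f_t$ is $L_f$-Lipschitz. The triangle inequality then gives Assumption 2 with
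$$\varepsilon=\varepsilon_{\rm cm}+L_f\max_n\frac{\|\hat x_{t_n}-x_{t_n}\|_{L^2}}{t_{n+1}-t_n}.$$
The proof of their Theorem 2 bounds the maximum by a multiple of the teacher's score error, plus a discretization term. Our upper bounds therefore apply in their setting.

### 3.2 Score recovery by repeated consistency sampling

Choose levels $0<\tau_0<\tau_1<\dots<\tau_J$, with $\tau_1,\dots,\tau_J$ on the grid. Choose weights $1=\lambda_1\ge\dots\ge\lambda_J>0$, a number $k>0$, and any initial law $q^{\rm init}$.

A *sweep* draws an index $j\le J$ with $\mathbb P(j\ge i)=\lambda_i$, and then applies $K_{\tau_j},K_{\tau_{j-1}},\dots,K_{\tau_1}$ in this order. The sampler is:

1. Draw $z\sim q^{\rm init}$.
2. With probability $1/(k+1)$, output $z$. Otherwise apply a sweep to $z$ and repeat this step.

Let $q$ be the law of the output. The expected number of sweeps is $k$. For $J=1$, the sampler just repeats the step $K_{\tau_1}$.

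**Theorem 2** (see Section B.1 of Appendix). *Let Assumption 1 hold, and let $f$ be any CM. Put $D_0=\mathrm{KL}(p_{\tau_0}\|q^{\rm init}_{\tau_0})$ and*
$$\mathcal E=\sum_{j=1}^J\frac{\lambda_jw_{\tau_j}^2}{2\sigma^2_{\tau_{j-1}}}.$$
*Then*
$$\sum_{j=1}^J\lambda_j\int_{\tau_{j-1}}^{\tau_j}\mathrm{FI}(p_u\|q_u)\,\mathrm du\;\le\;\mathcal E+\frac{1\wedge D_0}{k}.\tag{2}$$
*Moreover, $\mathrm{KL}(p_{\tau_0}\|q_{\tau_0})\le D_0+k\mathcal E$.*

Taking consecutive levels in ratio two gives the constant one.

**Corollary 3** (see Section B.1 of Appendix). *Let Assumptions 1 and 3 hold.*

1. *For a grid time $t>0$, take $J=1$, $\tau_1=t$ and $\tau_0=t/2$. Then*
$$\frac2t\int_{t/2}^t\mathrm{FI}(p_u\|q_u)\,\mathrm du\le\frac{t}{e^t-1}\,\varepsilon^2+\frac{2(1\wedge D_0)}{kt}.$$
*If $\varepsilon>0$, this is at most $\varepsilon^2$ once $k$ exceeds a number depending only on $t$ and $\varepsilon$.*

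2. *Suppose $\tau_j=2^j\tau_0$, and put $\lambda(u)=\lambda_j$ on $(\tau_{j-1},\tau_j]$. Then*
$$\int_{\tau_0}^{\tau_J}\lambda(u)\,\mathrm{FI}(p_u\|q_u)\,\mathrm du\le\varepsilon^2\int_{\tau_0}^{\tau_J}\lambda(u)\,\mathrm du+\frac1k .$$

**Remark 2.** If the sweep has an invariant law, we may start from it and let $k\to\infty$. Every invariant law thus satisfies (2) without the last term.

A warm start reduces the value of $k$ needed. Suppose the grid contains $T,T/2,\dots,t$, and let $q^{\rm init}$ be the output of multistep sampling along these levels. Lemma 10 gives $D_0\le\mathrm{KL}(p_T\|\mathcal N(0,I_d))+O(\varepsilon^2)$. For large $T$, the choice $k=1/t$ in part 1 then gives score error $O(\varepsilon)$ and keeps the KL error at $O(\varepsilon^2)$.

### 3.3 The constant is optimal

A *recovery rule* assigns to each map $g:\mathbb R^d\to\mathbb R^d$ a measurable function $\hat s_u(x)$ of $(x,u)$. We place no limit on its computation. Define
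$$\mathcal R_d(t,w)=\inf_{\text{rules}}\ \sup_{(p,g):\,W_2(g\sharp p_t,p)\le w}\ \int_{t/2}^t\|\hat s_u-\nabla\log p_u\|^2_{L^2(p_u)}\,\mathrm du,$$
where $p$ satisfies Assumption 1.

**Theorem 4** (see Section B.2 of Appendix). *For all $d\ge1$ and $t,w>0$,*
$$\Big(1-\frac{w^2}{d(1-e^{-t})^2}\Big)\frac{w^2}{2(e^t-1)}\le\mathcal R_d(t,w)\le\frac{w^2}{2(e^t-1)}.$$
*Furthermore, the identity CM satisfies Assumption 2 for every $p=\mathcal N(\mu,I_d)$ with $\|\mu\|=\varepsilon$. For any $\hat s$, one of these laws has*
$$\frac2t\int_{t/2}^t\|\hat s_u-\nabla\log p_u\|^2_{L^2(p_u)}\,\mathrm du\ge e^{-2t}\Big(1-\frac{\varepsilon^2}d\Big)\varepsilon^2 .$$

Thus $\sup_d\mathcal R_d(t,w)=w^2/(2(e^t-1))$. Letting $t\to0$ and $\varepsilon^2/d\to0$ in the second statement shows that the constant in Theorem 1 is optimal, even for rules that see the CM at all levels.

**Remark 3.** For $\varepsilon,t\le1$, the data laws $\mathcal N(\pm\varepsilon e_1,I_d)$ are at total variation distance of order $\varepsilon$ at level $t/2$. By Pinsker's inequality, no sampler built from the identity CM has KL error $o(\varepsilon^2)$ for both. Corollary 3 therefore cannot come from a better KL guarantee. Its proof bounds the difference of two KL divergences by $\varepsilon^2t/2$, while each may be much larger.

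The score of one-step samples does not reach this accuracy.

**Proposition 5** (see Appendix C). *Let $p=\mathcal N(0,1)$, $0<t\le1$, and $f(x,u)=x+\varepsilon u\sin(x/\sqrt t)$. Then Assumption 2 holds, and the one-step law $q=f_T\sharp\mathcal N(0,1)$ satisfies*
$$\liminf_{\varepsilon\to0}\ \frac1{\varepsilon^2}\cdot\frac2t\int_{t/2}^t\mathrm{FI}(p_u\|q_u)\,\mathrm du\gtrsim\frac{T^2}{t^2}.$$

### 3.4 Recovery at a prescribed noise level

Corollary 3 allows a small set of bad levels. We now consider a level that is fixed in advance.

**Theorem 6** (see Section B.3 of Appendix). *Let Assumptions 1 and 3 hold with $\varepsilon>0$. For every grid time $t>0$ and every $u\in[t/2,t]$, there is a function $\hat s$, constructed from $f_t$, $t$, $u$ and $\varepsilon$ alone, such that*
$$\|\hat s-\nabla\log p_u\|_{L^2(p_u)}\lesssim d^{1/4}\,\varepsilon\,\log^{3/2}\Big(e+\frac{d}{\varepsilon^2(t\wedge1)}\Big).$$

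**Theorem 7** (see Section B.4 of Appendix). *There are absolute constants $C$ and $d_0$ such that the following holds for $d\ge d_0$, every $u\in(0,1]$ and every grid.*

1. *For $0<\varepsilon\le u^{-1/2}$, there are finitely supported laws $p^0,p^1$ and one CM satisfying Assumption 3 for both, such that every measurable $\hat s$ has*
$$\max_{i}\|\hat s-\nabla\log p^i_u\|_{L^2(p^i_u)}\gtrsim d^{1/4}\varepsilon .$$

2. *For $\varepsilon=Cu^{-1/2}$, the same holds with Assumption 2 in place of Assumption 3, and $(\log d)^{1/4}$ in place of $d^{1/4}$.*

The two laws are one error-correcting code at two slightly different radii. The radius is easy to estimate while the codeword can be decoded, and hard to estimate once decoding fails. This information disappears within a narrow window of levels, so the two scores must differ greatly somewhere in that window.

### 3.5 The number of evaluations for one score value

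**Theorem 8** (see Section B.5 of Appendix). *There is an absolute constant $c>0$ with the following property. Let $t>0$, $d^{-1/2}\le\eta\le1$ and $n=\lfloor\sqrt d/\eta\rfloor$. Suppose a randomized algorithm receives $x\sim p_t$, evaluates $f^{\rm ex}$ at $N_{\rm ev}$ adaptively chosen points and positive times, and returns $\hat s$. If*
$$\mathbb E\|\hat s-\nabla\log p_t(x)\|^2\le\frac{c\eta^2}{1-e^{-2t}}$$
*for every finitely supported $p$, then $N_{\rm ev}\ge\dfrac n{3\log(2n)}-1$.*

The bound is $\tilde\Omega(\sqrt d)$ at constant accuracy and $\tilde\Omega(d)$ at accuracy of order $d^{-1/2}$. It complements Xun and Price (2026), who show that producing one sample, which a CM does in one evaluation, can take $\tilde\Omega(\sqrt d)$ evaluations of an $L^2$-accurate score.

## 4 Conclusion

A CM determines the score as accurately as it is consistent, on average over each window $[t/2,t]$, and its own multistep sampler carries out the recovery. At a prescribed level, a factor that grows with the dimension is unavoidable.

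This work has three limitations. First, the recovery theorems concern the population minimizer of score matching, and we give no finite-sample analysis. Second, the exponent $1/4$ is proved sharp only under Assumption 3. Under Assumption 2, a gap remains between $(\log d)^{1/4}$ and $d^{1/4}$. Third, Theorems 7 and 8 use finitely supported data and discontinuous models, and we have no algorithm that matches Theorem 8.

## A Common Symbols

- $g\sharp\mu$ is the law of $g(X)$ for $X\sim\mu$.
- $\tilde\mu_v=\mu*\mathcal N(0,vI_d)$. Thus $\mu_t$ is $\tilde\mu_{\sigma_t^2}$ scaled by $e^{-t}$.
- $a\wedge b=\min(a,b)$.
- $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Tildes on $O$, $\Omega$ and $\Theta$ also hide logarithms.
- $\mathrm{JS}(\mu,\nu)=\frac12\mathrm{KL}(\mu\|\frac{\mu+\nu}2)+\frac12\mathrm{KL}(\nu\|\frac{\mu+\nu}2)$. By Pinsker's inequality and Lin (1991), $\frac12\mathrm{TV}^2\le\mathrm{JS}\le(\log2)\,\mathrm{TV}$.

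## B Proofs

### B.1 Proofs of Theorem 2 and Corollary 3

Write $D_u(q)=\mathrm{KL}(p_u\|q_u)$. The first lemma is the relative de Bruijn identity (see Verdú, 2010). We include a proof because $q$ may have no moments.

**Lemma 9.** *Under Assumption 1, for every law $q$ and $0<a<b$, both $D_a(q)$ and $D_b(q)$ are finite, and*
$$D_a(q)-D_b(q)=\int_a^b\mathrm{FI}(p_u\|q_u)\,\mathrm du=\frac12\int_{\sigma_a^2}^{\sigma_b^2}\mathrm{FI}(\tilde p_v\|\tilde q_v)\,\mathrm dv .$$

*Proof.* Let $v$ range over a compact subset of $(0,\infty)$. Constants in this proof may depend on that set, on $p$ and on $q$.

Some ball has $q$-mass at least $1/2$, so $|\log\tilde q_v(x)|\le C(1+\|x\|^2)$. Conditionally on $Y+\sqrt vZ=x$, where $Y\sim q$,
$$\mathbb E[e^{\|Z\|^2/2}\mid x]=(2\pi v)^{-d/2}/\tilde q_v(x).$$
Jensen's inequality gives $\mathbb E[\|Z\|^2\mid x]\le C(1+\|x\|^2)$. Also
$$\nabla\log\tilde q_v=-\mathbb E[Z\mid x]/\sqrt v,\qquad\Delta\tilde q_v/\tilde q_v=\mathbb E[\|Z\|^2-d\mid x]/v.$$
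Hence $\|\nabla\log\tilde q_v\|^2$ and $|\Delta\tilde q_v/\tilde q_v|$ grow at most quadratically. The same bounds hold for $p$.

The functions $\tilde p_v$, $\|\nabla\tilde p_v\|$ and $|\Delta\tilde p_v|$ are at most $C\tilde p_{v'}$ for one larger $v'$, and $\tilde p_{v'}$ integrates $1+\|x\|^2$. This proves finiteness and justifies differentiation under the integral and integration by parts. With $\ell=\log(\tilde p_v/\tilde q_v)$,
$$\frac{\mathrm d}{\mathrm dv}\int\tilde p_v\ell=\frac12\int\ell\,\Delta\tilde p_v-\frac12\int\frac{\tilde p_v}{\tilde q_v}\Delta\tilde q_v=-\frac12\int\tilde p_v\|\nabla\ell\|^2 .$$
Finally, $v=\sigma_u^2$ gives $\mathrm dv=2e^{2u}\mathrm du$ and $\mathrm{FI}(p_u\|q_u)=e^{2u}\mathrm{FI}(\tilde p_v\|\tilde q_v)$. ∎

**Lemma 10.** *For every law $q$, every grid time $b>0$ and every $a>0$,*
$$D_a(qK_b)\le D_b(q)+\frac{w_b^2}{2\sigma_a^2}.$$

*Proof.* We may assume $w_b<\infty$. Let $(Y,Y')$ be an optimal coupling of $p$ and $f_b\sharp p_b$. Let $Y''\sim f_b\sharp q_b$, and let $Z$ be an independent standard Gaussian. By the chain rule and convexity, the KL divergence from the law of $(Y',Y+\sigma_aZ)$ to the law of $(Y'',Y''+\sigma_aZ)$ is at most
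$$\mathrm{KL}(f_b\sharp p_b\|f_b\sharp q_b)+\frac{\mathbb E\|Y-Y'\|^2}{2\sigma_a^2}.$$
By data processing, the first term is at most $D_b(q)$. The divergence between the second coordinates is $D_a(qK_b)$, and a second use of data processing finishes the proof. ∎

**Proof of Theorem 2.** We may assume $\mathcal E<\infty$. Let $\mathsf Q$ be the kernel of a sweep, and let $\mathcal I$ be the left side of (2). Put $\pi_j=\lambda_j-\lambda_{j+1}$, with $\lambda_{J+1}=0$.

Apply Lemma 10 along the sweep with $(a,b)=(\tau_{i-1},\tau_i)$. Convexity of KL, followed by Lemma 9, gives
$$D_{\tau_0}(q\mathsf Q)\le\sum_j\pi_j\Big(D_{\tau_j}(q)+\sum_{i\le j}\frac{w_{\tau_i}^2}{2\sigma^2_{\tau_{i-1}}}\Big)=D_{\tau_0}(q)-\mathcal I+\mathcal E.\tag{3}$$
The geometric stopping rule gives
$$q=\frac1{k+1}\,q^{\rm init}+\frac k{k+1}\,q\mathsf Q.\tag{4}$$
In particular, $q_{\tau_0}\ge\frac k{k+1}(q\mathsf Q)_{\tau_0}$ pointwise. Therefore
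$$D_{\tau_0}(q)\le D_{\tau_0}(q\mathsf Q)+\log(1+1/k).$$
Insert (3) and cancel the finite quantity $D_{\tau_0}(q)$. This gives $\mathcal I\le\mathcal E+1/k$.

Applying convexity of KL to (4) instead gives $(k+1)D_{\tau_0}(q)\le D_0+kD_{\tau_0}(q\mathsf Q)$. Together with (3),
$$D_{\tau_0}(q)+k\mathcal I\le D_0+k\mathcal E.$$
Both terms on the left are nonnegative, which proves the remaining claims. ∎

**Proof of Corollary 3.** When $\tau_{j-1}=\tau_j/2$, we have $\sigma^2_{\tau_{j-1}}=e^{\tau_j}-1$. Hence
$$\frac{w_{\tau_j}^2}{2\sigma^2_{\tau_{j-1}}}\le\frac{\tau_j}{e^{\tau_j}-1}\,\varepsilon^2(\tau_j-\tau_{j-1}).$$
Substitute this into (2) and use $\tau/(e^\tau-1)<1$. ∎

### B.2 Proof of Theorem 4

We use the following fact here and in Section B.4. Let $b$ be a uniform sign and $X=ab+Z$ in $\mathbb R$. Then $\mathbb E[b\mid X]=\tanh(aX)$. Since $\tanh$ is odd and $1$-Lipschitz,
$$\mathbb E\,\mathrm{Var}(b\mid X)=1-\mathbb E\tanh(a^2+aZ)\ge1-a^2.\tag{5}$$

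The upper bound on $\mathcal R_d$ is Theorem 2 with $J=1$, $f_t=g$, $\tau_0=t/2$ and $k\to\infty$.

For the lower bound, take $g=\mathrm{id}$ and $p=\mathcal N(\mu,I_d)$, with $\mu$ uniform on $\{\pm r/\sqrt d\}^d$. Then
$$p_u=\mathcal N(e^{-u}\mu,I_d),\qquad\nabla\log p_u(x)=e^{-u}\mu-x,\qquad W_2(g\sharp p_t,p)=r(1-e^{-t}).$$
The rule returns the same $\hat s$ for every $\mu$. Applying (5) in each coordinate gives
$$\mathbb E_\mu\|\hat s_u-\nabla\log p_u\|^2_{L^2(p_u)}\ge r^2e^{-2u}(1-r^2/d).\tag{6}$$
For $r=w/(1-e^{-t})$ we have $\int_{t/2}^tr^2e^{-2u}\mathrm du=w^2/(2(e^t-1))$. This proves the first statement.

For these laws, (1) reads $\dot x_u=-e^{-u}\mu$. So the identity CM satisfies Assumption 2 with $\varepsilon=\|\mu\|$. The second statement is trivial if $\varepsilon^2>d$, and otherwise follows from (6) with $r=\varepsilon$. ∎

### B.3 Proof of Theorem 6

Put $\mathcal D=2\varepsilon^2(1-e^{-t})$, and take $q$ from part 1 of Corollary 3 with $k=4/\mathcal D$. Since $t^2\le(e^t-1)(1-e^{-t})$, Lemma 9 gives
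$$\int_{\sigma^2_{t/2}}^{\sigma_t^2}\mathrm{FI}(\tilde p_v\|\tilde q_v)\,\mathrm dv\le\mathcal D.\tag{7}$$

Rescale space by $1/\sigma_u$. The integral is unchanged, and its range becomes an interval $[v_-,v_+]$ that contains $1$ and has $v_+\ge2v_-$. Let
$$L=\lceil4\log(e+d/\mathcal D)\rceil,\qquad r=\frac1{32L\sqrt d},\qquad B=6\sqrt{dL}.$$
It suffices to estimate $\nabla\log\tilde p_1$ with squared error $O(\sqrt d\,L^3\mathcal D)$. Indeed, returning to the original coordinates multiplies squared errors by $(1-e^{-2u})^{-1}\le(1-e^{-t})^{-1}$.

**Step 1: at most points, the score is analytic in the level.** Let $X=Y+Z$ with $Y\sim p$, and let $S=\|Z\|^2-d$. Write $\mathbb E_x$ for expectation given $X=x$, and define
$$G=\{x:\ \mathbb E_xe^{|S|/(8\sqrt d)}\le e^L\}.$$
For $|\theta|\le1/4$ we have $\mathbb Ee^{\theta S}\le e^{2d\theta^2}$. Markov's inequality therefore gives $\tilde p_1(G^c)\le3e^{-L}$.

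For $x\in G$, Jensen's inequality gives
$$\mathbb E_xe^{r|S|}\le e^{1/4},\qquad\mathbb E_xe^{2r|S|}\le e^{1/2},\qquad\mathbb E_x\|Z\|^2\le9dL.$$
So $M_x(z)=\mathbb E_xe^{zS}$ satisfies $|M_x(z)-1|\le0.3$ on the complex disc $|z|\le r$. On this disc the function
$$g_x(z)=-\mathbb E_x[Ze^{zS}]/M_x(z)$$
is holomorphic, and by Cauchy–Schwarz its norm is at most $B$.

For real $z$ in the disc, put $v(z)=1/(1-2z)$. Comparing Gaussian kernels gives
$$g_x(z)=v(z)\nabla\log\tilde p_{v(z)}(x),\qquad\frac{\tilde p_{v(z)}(x)}{\tilde p_1(x)}=\big((1-2z)e^{2z}\big)^{d/2}M_x(z)\ge0.7e^{-2dz^2}\ge\frac12.\tag{8}$$

**Step 2: the filter.** One of the intervals $[0,r/2]$ and $[-r/2,0]$ is mapped into $[v_-,v_+]$ by $v(\cdot)$. Call it $I$. Let $\Gamma$ be the polynomial of degree less than $L$ such that $\int_I\Gamma P=P(0)$ for every polynomial $P$ of degree less than $L$. Expansion in Legendre polynomials gives
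$$\int_I\Gamma^2=\sum_{j<L}\frac{2j+1}{|I|}=\frac{L^2}{|I|},\qquad\text{hence}\qquad\int_I|\Gamma|\le L.$$
Define $\hat s(x)$ as the projection of
$$\int_I\Gamma(z)\,v(z)\,\nabla\log\tilde q_{v(z)}(x)\,\mathrm dz$$
onto the ball of radius $B$ about the origin.

**Step 3: the error.** Let $x\in G$. Since $\|g_x(0)\|\le B$, the projection does not increase the error. By Cauchy's estimates, $g_x$ differs on $I$ from its Taylor polynomial of degree $L-1$ by at most $2^{1-L}B$. Therefore
$$\|\hat s(x)-g_x(0)\|^2\le\frac{2L^2}{|I|}\int_Iv^2\,\|\nabla\log\tilde q_v(x)-\nabla\log\tilde p_v(x)\|^2\,\mathrm dz+8L^2B^24^{-L},$$
where $v=v(z)$.

Integrate over $G$ against $\tilde p_1$, and use (8), the relation $\mathrm dv=2v^2\mathrm dz$, and (7). The result is at most $128\sqrt d\,L^3\mathcal D+O(dL^34^{-L})$.

On $G^c$, use $\|\hat s\|\le B$ and $\mathbb E\|\nabla\log\tilde p_1(X)\|^4\le\mathbb E\|Z\|^4\le3d^2$. This set contributes $O(dLe^{-L/2})$. Both remainders are $O(de^{-L/4})=O(\mathcal D)$. ∎

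### B.4 Proof of Theorem 7

By a *code* we mean a finite set $\mathcal C$ of unit vectors on which a group of orthogonal maps acts transitively. Put
$$m(y)=\max_{c\in\mathcal C}\langle y,c\rangle,$$
and let $\hat c(y)$ be a maximizer, which is unique almost everywhere. Let $\nu_A$ be the law of $Ac+Z$ with $c$ uniform on $\mathcal C$. By symmetry, $\hat c$ is uniform on $\mathcal C$ under every $\nu_A$.

**Lemma 11.** *There are absolute constants $a_0>0$ and $B\ge12$ such that, for large $d$, the following properties hold for some code with $R=a_0\sqrt d$, and also for the code $\{e_1,\dots,e_d\}$ with $R=\sqrt{2\log d}$. Here $\kappa=1+6/R$.*

*(a) For $A\ge R+B$, we have $\mathbb P(\hat c(Ac+Z)\ne c)\le0.01$.*

*(b) For $A=R-B$, we have $\mathrm{TV}(\nu_A,\nu_{\kappa A})\le0.1$.*

*Proof.* Take $d$ large enough that $R\ge2B$. The region decoded as $c$ is a convex cone containing $c$, so it is enough to prove (a) for $A=R+B$. The two amplitudes in (b) lie in $[R/2,R-B/2]$ and differ by at most $6$.

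*The first code.* We use threshold decoding (Shannon, 1957) and soft covering (see Cuff, 2013). For an amplitude $A$, put $a=A/\sqrt d$ and $\mu_a=\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$. Let $\imath(c,y)$ be the log density of $\mathcal N(Ac,I_d)$ with respect to $\mu_a^{\otimes d}$.

For $c$ uniform on $\{\pm d^{-1/2}\}^d$, the variable $\imath=\imath(c,Ac+Z)$ is a sum of $d$ independent copies of
$$a^2+aZ_1-\log\cosh(a^2+aZ_1).$$
By the Gaussian Poincaré inequality, $\mathrm{Var}(\imath)\le4A^2$. Its mean $I(A)$ satisfies $I'(A)=A(1-\mathbb E\tanh(a^2+aZ_1))$ (Guo et al., 2005). If $a_0\le1/4$, then (5) gives $I'\ge R/4$ on $[R/2,2R]$.

Put $\ell_\pm=I(R)\pm BR/16$. Chebyshev's inequality gives $\mathbb P(\imath\le\ell_+)\le4096/B^2$ at the amplitude in (a). It also gives $\mathbb P(\imath>\ell_-)\le4096/B^2$ at both amplitudes in (b).

Choose $M=2^n$ with $|\log M-I(R)|\le1$. Take a uniformly random affine map $\mathbb F_2^n\to\mathbb F_2^d$, and identify $\mathbb F_2^d$ with $\{\pm d^{-1/2}\}^d$. The values $c_1,\dots,c_M$ of the map are uniform and pairwise independent. They cover its image evenly. The image is a coset, so it is a code under a group of sign changes.

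For (a), decode to the unique $j$ with $\imath(c_j,y)>\ell_+$. A wrong codeword is independent of $y$, so by Markov's inequality it passes this test with probability at most $e^{-\ell_+}$. The expected error probability is thus at most $4096/B^2+Me^{-\ell_+}$. The decoder $\hat c$ is optimal and does no worse.

For (b), the density of $\nu_A$ with respect to $\mu_a^{\otimes d}$ is $M^{-1}\sum_je^{\imath(c_j,y)}$, whose mean over the code is $1$. Split each term according to whether $\imath>\ell_-$. After centering, the large terms contribute at most $2\mathbb P(\imath>\ell_-)$ in $L^1$. By pairwise independence, the average of the small terms has variance at most $e^{\ell_-}/M$. Hence
$$\mathbb E\,\mathrm{TV}(\nu_A,\mu_a^{\otimes d})\le\frac{4096}{B^2}+\frac12\sqrt{e^{\ell_-}/M}.$$
For large $B$ and $d$, the expected decoding error and the two expected distances sum to less than $0.01$. Fix a code for which the sum is less than $0.01$.

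It remains to compare the two product measures. We have
$$|\partial_a\log\mu_a(x)|=|x\tanh(ax)-a|\le a(1+x^2).$$
So the Hellinger distance between $\mu_a$ and $\mu_{\kappa a}$ is $O(a_0/\sqrt d)$. Squared Hellinger distance is subadditive over products, which gives $\mathrm{TV}(\mu_a^{\otimes d},\mu_{\kappa a}^{\otimes d})=O(a_0)$. Choosing $a_0$ so that this is at most $0.05$ proves (b).

*The second code.* For (a), the error probability is at most
$$\mathbb P(Z_1<-B/2)+d\,\mathbb P(Z_1>R+B/2)\le2e^{-B^2/8}.$$
For (b), the density of $\nu_A$ with respect to $\mathcal N(0,I_d)$ is $d^{-1}\sum_je^{Ay_j-A^2/2}$. Split the terms at $y_j=A+B/4$ and argue as above. Since $\log d\ge(A+B/2)^2/2$,
$$\mathrm{TV}(\nu_A,\mathcal N(0,I_d))\le e^{-B^2/32}+\sqrt{e^{A^2/2+AB/4}/d}\le2e^{-B^2/32}.$$
Both claims follow for large $B$. ∎

Now take either code, and define the Bayes risk
$$\mathcal B(A)=\min_s\frac12\sum_{i=0}^1\|s-\nabla\log\nu_{\kappa^iA}\|^2_{L^2(\nu_{\kappa^iA})}.$$

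**Lemma 12.** *There is $A_*\in[R-B,R+B]$ with $\mathcal B(A_*)\gtrsim R$.*

*Proof.* The minimizer is the score of the equal mixture of the two laws. Up to a common scaling, these laws are the uniform laws on $\mathcal C$ and $\kappa\mathcal C$ convolved with $\mathcal N(0,A^{-2}I_d)$. Applying Lemma 9 to both terms of JS gives
$$\frac{\mathrm d}{\mathrm dA}\mathrm{JS}(\nu_A,\nu_{\kappa A})=\frac{\mathcal B(A)}A .$$

At $A=R-B$, property (b) gives $\mathrm{JS}\le0.07$. At $A=R+B$, property (a) shows that $m(y)$ equals the amplitude plus a standard normal variable, except with probability $0.01$. The two amplitudes differ by at least $6$. Thresholding $m$ at their midpoint gives $\mathrm{TV}\ge0.97$, hence $\mathrm{JS}\ge0.47$.

Thus $\int_{R-B}^{R+B}\mathcal B(A)A^{-1}\mathrm dA\ge0.4$. Since $A\ge R/2$ on this interval, some $A_*$ has $\mathcal B(A_*)\ge R/(10B)$. ∎

**The two laws and the model.** Put $\rho_i=\kappa^iA_*\sigma_u$, and let $p^i$ be uniform on $\rho_i\mathcal C$. By scaling, their Bayes risk at level $u$ is
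$$\mathcal B(A_*)/(1-e^{-2u})\gtrsim R/u.\tag{9}$$

Let $\bar\rho=(\rho_0+\rho_1)/2$ and $\zeta=\rho_1-\rho_0$, so that $3\sigma_u\le\zeta\le9\sigma_u$. Define $t_*\asymp u$ by $\sigma_{t_*}=\sigma_u/4$. Put $\chi(t)=(1-t/t_*)_+$, and let $\psi(y)$ be $2y$ clipped to $[-\zeta/2,\zeta/2]$. For $t>0$, set
$$f(x,t)=\Big(\bar\rho+\chi(t)\,\psi\big(m(e^tx)-\bar\rho\big)\Big)\,\hat c(x).$$

Fix $i$ and $t\le t_*$. Write $y=e^tx=\rho_ic+\sigma_tZ$ and $r=\sigma_u/\sigma_t\ge4$. The amplitude $A=\rho_i/\sigma_t$ is at least $2R$. By (a), a median of $m(y)/\sigma_t$ lies within $1$ of $A$. This variable is $1$-Lipschitz in $Z$, and its law does not depend on $c$. Since $\zeta/(4\sigma_t)-1\ge r/2$, Gaussian concentration gives
$$\mathbb P(E_t)\le2e^{-r^2/8},\qquad E_t=\{|m(y)-\rho_i|\ge\zeta/4\}.\tag{10}$$

Outside $E_t$, the function $\psi(m(y)-\bar\rho)$ is locally constant and equals $\rho_i-\bar\rho$. Using (10) and $r^{-2}\asymp t/u$ for $t\le t_*$, and $\chi=0$ for larger $t$, we obtain
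$$\|f_t-\rho_i\hat c\|_{L^2(p^i_t)}\le(1-\chi(t))\frac\zeta2+\chi(t)\,\zeta\,\mathbb P(E_t)^{1/2}\le\varepsilon_0t\quad\text{for all }t>0,\tag{11}$$
where $\varepsilon_0=C_0u^{-1/2}$ for an absolute constant $C_0\ge1$. The variable $\rho_i\hat c$ has law $p^i$, so Assumption 3 holds with $\varepsilon_0$.

**Proof of part 1.** Use the first code in the first $d-1$ coordinates. With $\beta=\varepsilon^2/(4\varepsilon_0^2)$ and a large number $H$, replace $p^i$ by
$$\beta\,(p^i\otimes\delta_0)+(1-\beta)\,\delta_{He_d}.$$
The new model returns $He_d$ if $e^tx_d>H/2$. Otherwise it returns the previous model's output, with last coordinate zero.

This test selects the wrong component with probability at most $e^{-H^2/(8\sigma_t^2)}$. Couple the output with $He_d$ or $(\rho_i\hat c,0)$ according to the true component. By (11),
$$w_t\le\sqrt\beta\,\varepsilon_0t+(H+\rho_1)e^{-H^2/(16\sigma_t^2)}.$$
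For large $H$, this is at most $\varepsilon t$ on the grid.

The Bayes risk of two densities $g_0,g_1$ equals $\frac12\int\frac{g_0g_1}{g_0+g_1}\|\nabla\log(g_0/g_1)\|^2$. As $H\to\infty$, the density of the distant component and its gradient vanish pointwise. By Fatou's lemma and (9), the new Bayes risk for large $H$ is at least a constant times $\beta R/u\asymp\sqrt d\,\varepsilon^2$. ∎

**Proof of part 2.** Use the second code. The vector field in (1) is smooth and commutes with coordinate permutations. By uniqueness of solutions, trajectories do not cross the hyperplanes $x_j=x_l$. Hence $\hat c$ is constant along almost every trajectory.

In the coordinates $y_t=e^tx_t$, the ODE is $\dot y_t=\dot\sigma_t\,\mathbb E[Z\mid y_t]$. For almost every $t<t_*$, it follows that
$$\Big\|\frac{\mathrm d}{\mathrm dt}f(x_t,t)\Big\|\le\frac\zeta{2t_*}+2\dot\sigma_t\,\mathbf 1_{E_t}\,\big|\mathbb E[\langle Z,\hat c\rangle\mid y_t]\big|.$$
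For $t>t_*$ the derivative is zero.

For $t<t_*$ we have $A\ge2R$, so $\mathbb P(\hat c\ne c)\le de^{-A^2/4}\le1/d$. Therefore
$$\|\langle Z,\hat c\rangle\|_{L^4}\le\|Z_1\|_{L^4}+d^{-1/8}\big\|\max_j|Z_j|\big\|_{L^8}\lesssim1.$$
Also $\dot\sigma_t\lesssim r/\sigma_u$. By Hölder's inequality and (10), the derivative has $L^2$ norm at most a constant times
$$u^{-1/2}\big(1+re^{-r^2/32}\big)\lesssim u^{-1/2}.$$

Finally, $f(x_t,t)\to x_0$ as $t\to0$. Integrating the derivative proves Assumption 2 with $\varepsilon=Cu^{-1/2}$ on every grid. By (9), the Bayes risk is at least a constant times $\sqrt{\log d}\,\varepsilon^2$. ∎

### B.5 Proof of Theorem 8

Form $b=\lfloor d/n\rfloor$ disjoint blocks of $n$ coordinates, so that $nb\ge d/2$. Draw hidden signs $\theta$ uniformly from $\{\pm1\}^{nb}$. To generate $Y\sim p^\theta$, choose one coordinate $j$ uniformly and independently in each block and set $Y_j=\sigma_t\theta_j$. Set all other coordinates to zero.

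Every $p^\theta$ is supported in one fixed set of size $(2n)^b$, and every oracle answer lies in that set. The output of the algorithm is a function of its own randomness, the noise $Z$, the point $Y$ and the answers. The first two are independent of $\theta$, so the mutual information satisfies
$$I(\theta;x,\hat s)\le(N_{\rm ev}+1)\,b\log(2n).\tag{12}$$

Put $X=x/\sqrt{1-e^{-2t}}=Y/\sigma_t+Z$. By Tweedie's formula, the posterior mean of $Y/\sigma_t$ is
$$h=X+\sqrt{1-e^{-2t}}\,\nabla\log p^\theta_t(x),\qquad h_j=\frac{\theta_je^{\theta_jX_j}}{\sum_le^{\theta_lX_l}},$$
where the sum runs over the block of $j$. In particular, $h_j$ has sign $\theta_j$.

We have $\theta_jX_j\ge-2$ with probability at least $0.975$. The denominator has mean at most $e^{3/2}n$, so it is at most $180n$ with probability at least $0.975$. Thus $|h_j|\ge1/(1400n)$ with probability at least $0.95$.

Define $\hat h$ from $\hat s$ by the same affine formula, and let $\hat\theta_j$ be the sign of $\hat h_j$. Then $\mathbb E\|\hat h-h\|^2\le c\eta^2$. Since $n^2\eta^2\le d\le2nb$, for small $c$ we get
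$$\frac1{nb}\sum_j\mathbb P(\hat\theta_j\ne\theta_j)\le0.05+\frac{(1400n)^2c\eta^2}{nb}\le0.1 .$$
Let $H_2$ be the binary entropy. Fano's inequality in each coordinate and the concavity of $H_2$ give
$$I(\theta;x,\hat s)\ge nb\,(\log2-H_2(0.1))\ge nb/3.$$
Comparing with (12) finishes the proof. ∎

## C Additional proofs

**Proof of Proposition 5.** For $p=\mathcal N(0,1)$ the trajectories of (1) are constant, so Assumption 2 holds.

Put $\omega=t^{-1/2}$. Let $\mathcal L=\partial_x^2-x\partial_x$, and let $P_u=e^{u\mathcal L}$ be the Ornstein–Uhlenbeck semigroup. The density $q_u(x)$ is smooth in $(\varepsilon,x)$ and equals $p(x)$ at $\varepsilon=0$. Gaussian integration by parts gives
$$\partial_\varepsilon\big|_{\varepsilon=0}\,\frac{q_u}p=T\,P_u\phi,\qquad\phi(x)=x\sin\omega x-\omega\cos\omega x=\omega^{-1}\mathcal L\cos(\omega x).$$
Hence $\varepsilon^{-1}\partial_x\log(q_u/p)\to T\,\partial_xP_u\phi$ pointwise.

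The Hermite component of degree $n$ of $\cos(\omega x)$ has squared norm $e^{-\omega^2}\omega^{2n}/n!$ for even $n$, and is zero for odd $n$. Let $\mathsf N$ be a Poisson variable of mean $\omega^2$. Then, for $u\le t$,
$$\|\partial_xP_u\phi\|^2_{L^2(p)}=\omega^{-2}\,\mathbb E\big[\mathsf N^3e^{-2u\mathsf N}\mathbf 1_{\{\mathsf N\text{ even}\}}\big]\gtrsim\omega^4=t^{-2}.$$
The inequality holds because, uniformly in $\omega\ge1$, the variable $\mathsf N$ is even and lies in $[\omega^2,3\omega^2]$ with probability bounded below. Fatou's lemma in $(x,u)$ completes the proof. ∎
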